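\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumitem,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\W}{\mathcal{W}}

\begin{document}
\title{Minimax Regret for General Continuous-Time Indefinite\\ Linear--Quadratic Reinforcement Learning Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider episodic reinforcement learning (RL) for continuous-time linear--quadratic (LQ) control with state- and control-dependent volatilities. For scalar states, nonnegative weights and no control cost, Huang and Zhou proved a model-free regret bound of $\tilde O(N^{3/4})$ over $N$ episodes. We allow states of any dimension, weights of any sign and degenerate noise, and we do not assume that the Riccati equation has a solution. A least-squares $q$-learning algorithm has sublinear regret on every well-posed problem. Whenever an optimal control exists, its regret is $\tilde O(\min\{N^{2/3},\sqrt{N/\mu}\})$, with high probability and almost surely. Here $\mu\ge0$ is the convexity modulus of the cost, which the algorithm estimates in order to decide how often to explore. On the class of Huang and Zhou, a variant has expected regret $O(\sqrt N\log N)$. A four-dimensional example shows that our general bound is minimax optimal in both $N$ and $\mu$, up to logarithms. Thus the minimax exponent for solvable indefinite problems is $2/3$. When the infimum need not be attained, but a control penalty of weight $\nu$ raises it by $O(\nu^\alpha)$, the minimax exponent is $2/(2+\alpha)$.
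\end{abstract}

\section{Introduction}

When control enters the volatility, a stochastic linear--quadratic (LQ) problem can be well posed even though its control weight is zero or negative \cite{CLZ}. Such \emph{indefinite} problems come in three degrees of regularity \cite{SLY}. The optimal value may be finite; it may in addition be attained; and the cost may in addition be uniformly convex in the control. Only the last property guarantees a solution of the generalized Riccati equation with its positivity constraint. An agent who does not know the coefficients cannot check in advance which case holds.

For reinforcement learning (RL) of continuous-time problems with \emph{additive} noise, model-based methods achieve logarithmic or square-root regret under strong convexity \cite{BGHZ,GHZ,STZ21,STZ24}. In discrete time, early bounds with exponents at or near $2/3$ \cite{Dean,ALS} gave way to the optimal exponent $1/2$ \cite{SF}. Recent discrete-time work treats singular input penalties \cite{VZL} and classifies minimax rates under partial observation \cite{Liu}. For diffusions with multiplicative noise, \cite{LLPX,PJ} study the convergence of data-driven policy iteration over an infinite horizon.

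The closest regret results are those of Huang, Jia and Zhou \cite{HJZ} and Huang and Zhou \cite{HZ}. Both concern a scalar state, nonnegative state weights, no control cost, and a volatility that depends on the control in a nondegenerate way. Both prove an expected regret of order $N^{3/4}$, up to logarithms, for a model-free actor--critic algorithm; in \cite[Theorem 5]{HZ} the exploration is data-driven and the initial state is arbitrary. Their analysis needs the optimal gain to be constant in time, and \cite{HZ} leaves multi-dimensional states open.

This paper removes those structural assumptions and lowers the exponent. For constant coefficients in any dimension, we prove the following.
\begin{enumerate}[label=(\roman*)]
\item One algorithm has regret $o(N)$ on every well-posed problem. If an optimal control exists, its regret is of order at most
\[
\min\bigl\{(N\log N)^{2/3},\ \sqrt{N/\mu}\,\log N\bigr\},
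\]
where the convexity modulus $\mu\ge0$ is unknown to the agent (Theorem~\ref{thm_regret}). The bound holds almost surely for large $N$, and with high probability for all $N$. No controllability or excitation condition is needed, and none enters the constants.
\item On every uniformly convex problem, and on every problem of \cite{HZ}, a variant has \emph{expected} regret $O(\sqrt N\log N)$ (Theorem~\ref{thm_expected} and Corollary~\ref{cor_scalar}).
\item No algorithm, model-based or model-free, improves the bound in (i) uniformly by more than logarithmic factors. We also determine the minimax exponents for a scale of classes in which optimal controls may fail to exist (Theorems~\ref{thm_regret} and~\ref{thm_lower}).
\end{enumerate}

Several ingredients are borrowed. Alternating exploration and greedy phases comes from \cite{RT,STZ21}, and \cite{STZ21} shows how the order of a performance gap determines the regret exponent. Our critic combines least-squares temporal differences \cite{BB} with the $q$-function of \cite{JZ}. Penalizing the control to reach a uniformly convex problem follows \cite{SLY}. Pessimism, and the reading of a fitted recursion as an exact one with perturbed costs, are familiar from offline RL \cite{JYW,ZWB}. The lower bound uses Le Cam's method \cite{Tsy}, with information that must be paid for, as in partial monitoring \cite{CLS}. The two main new ingredients are a coverage inequality, which shows that one fixed exploratory policy controls the estimation error under \emph{all} controls, and a hard example in which multiplicative noise hides the relevant information on rare paths.

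Section~\ref{sec_form} sets up the problem. Sections~\ref{sec_explore} and~\ref{sec_algo} develop the exploration rule and the algorithm. Upper and lower bounds occupy Sections~\ref{sec_regret} and~\ref{sec_lower}, and Section~\ref{sec_concl} lists what remains open. The longer proofs are in the appendices.

\section{Problem Formulation and Preliminaries}\label{sec_form}

We write $|\cdot|$ for Euclidean and operator norms and $\mathbb S^d$ for the symmetric $d\times d$ matrices. A symmetric matrix $Y$ is identified with its quadratic form $Y[z]=z^\top Yz$.

\subsection{Indefinite LQ Control: Known Coefficients}

The state $x(t)\in\R^d$ and the control $u(t)\in\R^l$ satisfy
\begin{equation}\label{eq_state}
\dd x=(Ax+Bu)\,\dd t+\sum_{j=1}^m(C_jx+D_ju)\,\dd W^{(j)},
\end{equation}
where $W$ is a standard Brownian motion. The filtration also carries the agent's independent randomization. A control on $[t,T]$ is admissible if it is progressively measurable and $\|u\|^2:=\E\int_t^T|u(s)|^2\dd s<\infty$. With $z=(x,u)$, its cost from $x(t)=x$ is
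\[
J(t,x;u)=\E\Bigl[\int_t^TL[z(s)]\,\dd s+H[x(T)]\Bigr],\qquad
L=\begin{pmatrix}Q&S^\top\\ S&R\end{pmatrix}.
\]
The matrices $L\in\mathbb S^{d+l}$ and $H\in\mathbb S^d$ are arbitrary. Episodes start at time $0$ from a fixed $x_0$. Set
\[
V(x)=\inf_uJ(0,x;u),\qquad r(u)=J(0,x_0;u)-V(x_0).
\]

The problem is \emph{well posed} if $V(x)>-\infty$ for every $x$. In that case $J(0,x;0)-V(x)$ is finite, homogeneous of degree two and convex, being a supremum of affine functions of $x$. Hence every well-posed problem belongs, for some $b$, to the class $\W(b)$ defined by
\[
|A|,|B|,|C_j|,|D_j|,|L|,|H|,|x_0|\le b,\qquad V(x)\ge-b|x|^2\quad\text{for all }x.
\]
Well-posedness also forces $J(0,0;u)\ge0$, by scaling. Define the \emph{convexity modulus} and the \emph{regularization gap} by
\[
\mu=\min\Bigl\{1,\ \inf_{u\ne0}\frac{J(0,0;u)}{\|u\|^2}\Bigr\}\ge0,\qquad
\omega(\nu)=\inf_u\{r(u)+\nu\|u\|^2\}.
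\]
We always have $\omega(\nu)\downarrow0$ as $\nu\downarrow0$. For $\alpha\in(0,1]$, let $\W_\alpha(b)$ consist of the problems in $\W(b)$ with $\omega(\nu)\le b\nu^\alpha$ for $0<\nu\le1$. If a problem in $\W(b)$ has an optimal control $u^*$ from $x_0$ with $\|u^*\|^2\le b$, then it lies in $\W_1(b)$. The converse follows by taking a weak limit of the regularized minimizers.

The class of \cite{HZ} is, up to the factor $-\frac12$ that turns costs into rewards,
\begin{equation}\label{eq_scalar}
d=1,\qquad R=0,\quad S=0,\qquad Q,H\ge0,\qquad \textstyle\sum_jD_j^\top D_j\succ0.
\end{equation}
Singular behavior appears as soon as $d=1$ is dropped. Take $\dd x_1=u\,\dd t$ and $\dd x_2=u\,\dd W$, with $x_1(0)=1$. For the cost $\E x_1(T)^2$, the control $u=-1/T$ is optimal, but no optimal feedback has a bounded gain. For the cost $\E\int_0^Tx_1^2\dd t$, there is no optimal control, and $\omega(\nu)=\sqrt\nu\tanh(T/\sqrt\nu)$.

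Unless stated otherwise, $c$ denotes a positive constant that depends only on $b,T,d,l,m$ and may change between occurrences. If $T/h$ is an integer, an \emph{$h$-step control} is an admissible control that is constant on each $[t_i,t_{i+1})$, where $t_i=ih$. The next lemma is proved in Appendix~\ref{app_reg}.

\begin{lemma}\label{lem_reg}
For a problem in $\W(b)$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $J(t,x;u)\ge-c|x|^2+\frac\mu2\|u\|^2$ for all $t,x,u$.
\item If $0<\nu\le1$ and $h\le T\nu^4$, some $h$-step control $v$ satisfies $r(v)+\nu\|v\|^2\le\omega(\nu)+c\nu$.
\item If $\mu>0$, then for each $h$ some $h$-step control $v$ satisfies $r(v)\le c_\mu h$ and $\|v\|\le c_\mu$, where $c_\mu$ may also depend on $\mu$.
\end{enumerate}
\end{lemma}

\subsection{Indefinite LQ Control: Episodic Learning}

The agent does not know $A,B,C_j,D_j,L$ or $m$. Our algorithm observes the state and the running cost rate on a time grid, and it uses $H$ as the terminal condition of its critic. For the class \eqref{eq_scalar}, it will not need $H$ either.

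A \emph{policy} is a nonanticipative rule that generates the control from the observed path and private randomization, and for which \eqref{eq_state} has a solution that is unique in law. Every rule that holds its actions on a finite grid qualifies. We write $r(\pi)$ for the excess cost of the resulting control, with $r(\pi)=\infty$ if that control is not admissible. An algorithm selects the policy $\pi_n$ of episode $n$ measurably from the earlier history. Episodes have independent noises, and the regret is
\[
\Reg(N)=\sum_{n=1}^Nr(\pi_n).
\]
It includes the cost of exploration and the loss from holding actions between grid points.

\section{A Data-Driven Exploration Strategy}\label{sec_explore}

\subsection{Limitations of Small-Variance Exploration}

The algorithm of \cite{HZ} keeps the policy variance in episode $n$ above a multiple of $n^{-1/4}$. Unless $Q=H=0$, this alone costs order $N^{3/4}$. Small variances are also poorly suited to vector states. There the critic must learn how the cost curves in $u$, and a perturbation of variance $\Gamma$ costs order $\Gamma$ while carrying information of order only $\Gamma^2$ about that curvature in a temporal-difference regression. We therefore explore in few episodes, but at full amplitude.

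\subsection{Probing Episodes}

Learning proceeds in stages $k=k_0,k_0+1,\dots$, where $k_0\ge1$ is arbitrary. Stage $k$ uses
\begin{equation}\label{eq_hyper}
p_k=4^k,\qquad\lambda_k=k2^{-k},\qquad h_k=Tp_k^{-4}.
\end{equation}
It begins with $p_k$ independent \emph{probing episodes} on the grid of mesh $h_k$. In each of them the action is a Gaussian random walk: $u_0=0$, $u_{i+1}\sim\mathcal N(u_i,h_kI)$, and $u_i$ is held on $[t_i,t_{i+1})$. Write $x_i=x(t_i)$ and $z_i=(x_i,u_i)$. The data define the seminorm
\[
\|f\|_{(k)}^2=\frac{h_k}{p_k}\sum f(z_i)^2,
\]
where the sum runs over the probing episodes of stage $k$ and over $0\le i<T/h_k$.

\subsection{Adaptive Exploration Frequency}

From these data the agent computes a greedy policy and a curvature estimate $\hat\mu_k\in[\lambda_k,1]$. It then plays the greedy policy for
\begin{equation}\label{eq_length}
n_k=\lceil p_k\hat\mu_k/\lambda_k^2\rceil
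\end{equation}
episodes. If an optimal control exists, each of these will cost at most $c\lambda_k^2/\hat\mu_k$ in regret. Thus \eqref{eq_length} balances the two parts of the stage: the more curvature the data reveal, the longer the agent waits before probing again.

\section{A Least-Squares $q$-Learning Algorithm}\label{sec_algo}

Fix a stage $k$ and write $h=h_k$.

\subsection{Policy Evaluation}

Given a quadratic critic $P\in\mathbb S^d$, we fit its $q$-function, apart from the time derivative of the critic, by regressing temporal differences:
\begin{equation}\label{eq_ls}
\hat G(P)\in\operatorname*{arg\,min}_{G\in\mathbb S^{d+l}}\ \sum\bigl(P[x_{i+1}]-P[x_i]+hL[z_i]-hG[z_i]\bigr)^2 .
\end{equation}
The sum is over the probing data of the stage, and $L[z_i]$ is the observed cost rate. We take the minimizer of least Frobenius norm.

\subsection{Policy Improvement}

For $\nu\in\R$, the \emph{backward pass with penalty $\nu$} starts from $\hat P_{T/h}=H$ and sets, for $i=T/h-1,\dots,0$,
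\begin{equation}\label{eq_pass}
\hat P_i[x]=\hat P_{i+1}[x]+h\min_u\bigl\{\hat G(\hat P_{i+1})[(x,u)]+\nu|u|^2\bigr\}.
\end{equation}
Let $\hat M_i=\hat G(\hat P_{i+1})_{uu}+\nu I$, where subscripts denote blocks. Step $i$ \emph{succeeds} if $\hat M_i\succ0$ and the resulting critic satisfies $\|\hat P_i\|_{(k)}\le k^{1/4}$. The minimizer is then $u=\hat K_ix$, with $\hat K_i=-\hat M_i^{-1}\hat G(\hat P_{i+1})_{ux}$. The pass stops at its first failure, and it succeeds if all of its steps do.

A positive penalty protects the actor against estimation error. Success under a \emph{negative} penalty certifies curvature.

\subsection{The Complete Algorithm}

\begin{algorithm}[H]
\caption{LQ-RL with Curvature-Driven Exploration}\label{algo}
\begin{algorithmic}
\FOR{$k=k_0,k_0+1,\dots$}
\STATE Run $p_k$ probing episodes and form $\hat G$ by \eqref{eq_ls}.
\STATE Run the backward pass with penalty $\lambda_k$. If it succeeds, let $\hat\pi_k$ hold $\hat K_ix(t_i)$ on $[t_i,t_{i+1})$. Otherwise let $\hat\pi_k$ be the zero control.
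\STATE Let $\hat\mu_k$ be the largest $\nu\in\{2\lambda_k,4\lambda_k,8\lambda_k,\dots\}\cap(0,1]$ for which the pass with penalty $-\nu$ succeeds. If there is none, set $\hat\mu_k=\lambda_k$.
\STATE Play $\hat\pi_k$ for the $n_k$ episodes given by \eqref{eq_length}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm is model-free in the sense of least-squares temporal-difference methods \cite{BB,PJ}: it fits $q$-functions and never estimates $A,B,C_j,D_j$. It does use the LQ structure and time homogeneity, and the affine map $\hat G$ can be viewed as an empirical Bellman operator. Its running time is polynomial in $N$.

\section{Regret Analysis}\label{sec_regret}

Throughout this section the problem belongs to $\W(b)$. There may be no optimal gain for $\hat K$ to approach, and some states may be unreachable or barely reachable. We therefore measure errors in a seminorm determined by the system, and compare costs directly.

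\subsection{Convergence Analysis of the Critic}

Let $\bar z=(\bar x,\bar u)$, where $\bar u$ is a standard Brownian motion independent of $W$, and $\bar x$ solves \eqref{eq_state} from $x_0$ under $\bar u$. Let $\mathcal P$ be the space of polynomials of degree at most two in $z$, and let $|f|$ be the norm of the coefficient vector of $f$. Define
\[
\|f\|_*^2=\E\int_0^Tf(\bar z(t))^2\,\dd t .
\]
Standard moment bounds give $\|f\|_*\le c|f|$; the reverse inequality can fail. With $\sigma_j=C_jx+D_ju$, the operators
\[
\mathcal Af=(Ax+Bu)^\top\nabla_xf+\tfrac12\sum_j\sigma_j^\top(\nabla_x^2f)\sigma_j,\qquad
\mathcal S_jf=\sigma_j^\top\nabla_xf,\qquad\partial_af=\frac{\partial f}{\partial u^{(a)}}\quad(1\le a\le l)
\]
map $\mathcal P$ into itself.

\subsubsection{An Invariant Seminorm}

\begin{lemma}\label{lem_norm}
For every $f\in\mathcal P$, each of $\|\mathcal Af\|_*$, $\|\mathcal S_jf\|_*$, $\|\partial_af\|_*$ and $|f(x_0,0)|$ is at most $c\|f\|_*$.
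\end{lemma}

\begin{proof}
If $g$ solves a monic homogeneous linear differential equation of a given order, with constant coefficients in a given compact set, then
\begin{equation}\label{eq_ode}
\sup_{[0,2T]}(|g|+|g'|)\le c\int_0^T|g(t)|\,\dd t .
\end{equation}
Indeed, on the compact set of coefficients and initial data of unit norm, both sides are continuous and the integral is positive.

Extend $\bar z$ to $[0,2T]$. Its generator $\mathcal L=\mathcal A+\frac12\sum_a\partial_a^2$ does not raise the degree of a polynomial. By It\^o's formula, conditional moments are therefore given by the matrix exponential $e^{t\mathcal L}$, as for any polynomial process \cite{CKT}. By the Cayley--Hamilton theorem, \eqref{eq_ode} applies to $g(t)=\E f(\bar z(t))^2=(e^{t\mathcal L}f^2)(x_0,0)$. Hence
\[
\sup_{t\le2T}\E f(\bar z(t))^2\le c\|f\|_*^2,
\]
which includes the bound on $f(x_0,0)$. The Markov property and Jensen's inequality now give $\|e^{s\mathcal L}f\|_*\le c\|f\|_*$ for $s\le T$. For fixed $z$, apply \eqref{eq_ode} to $s\mapsto(e^{s\mathcal L}f)(z)$ to get $|\mathcal Lf(z)|\le c\int_0^T|(e^{s\mathcal L}f)(z)|\dd s$. Minkowski's inequality yields $\|\mathcal Lf\|_*\le c\|f\|_*$. By the It\^o isometry,
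\[
\sum_j\|\mathcal S_jf\|_*^2+\sum_a\|\partial_af\|_*^2
=\E\Bigl(f(\bar z(T))-f(\bar z(0))-\int_0^T\mathcal Lf(\bar z)\,\dd t\Bigr)^2\le c\|f\|_*^2 .
\]
Finally, $\mathcal A=\mathcal L-\frac12\sum_a\partial_a^2$.
\end{proof}

Call $f$ \emph{null} if $\|f\|_*=0$. By Lemma~\ref{lem_norm}, the null polynomials vanish at $(x_0,0)$ and form a subspace invariant under $\mathcal A,\mathcal S_j,\partial_a$. Almost surely they all vanish along $\bar z$. Let $\phi$ be a column vector of polynomials forming an orthonormal basis of $\mathcal P$ modulo this subspace. Modulo null polynomials,
\[
\mathcal A\phi=\mathsf A\phi,\qquad\mathcal S_j\phi=\mathsf S_j\phi,\qquad\partial_a\phi=\mathsf D_a\phi,
\]
and Lemma~\ref{lem_norm} bounds these matrices and $|\phi(x_0,0)|$ by $c$. Along $\bar z$,
\begin{equation}\label{eq_phi}
\dd\phi=\Bigl(\mathsf A+\tfrac12\sum_a\mathsf D_a^2\Bigr)\phi\,\dd t+\sum_j\mathsf S_j\phi\,\dd W^{(j)}+\sum_a\mathsf D_a\phi\,\dd\bar u^{(a)} .
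\end{equation}
So every moment of $\phi(\bar z(t))$ is bounded uniformly over $t\le T$ and over $\W(b)$, however large the coefficients of $\phi$ may be.

\subsubsection{A Coverage Inequality}

The next lemma transfers an error bound from the probing policy to an arbitrary control. The price is the energy of that control, and its feedback gain plays no role.

\begin{lemma}\label{lem_cover}
There is a function $\varrho:\R^d\to[0,\infty]$ with
\[
\varrho(0)=0,\qquad\varrho(x_0)\le c,\qquad\E\int_0^T\varrho(\bar x(t))^2\dd t\le c,
\]
such that the following holds. For every step control started from $(s,x)$ with $\varrho(x)<\infty$, every $Y\in\mathbb S^{d+l}$ and every $t\in[s,T)$,
\[
\bigl|\E\,Y[z(t)]\bigr|\le c\|Y\|_*\bigl(\varrho(x)+\|u\|^2+\E|u(t)|^2\bigr).
\]
\end{lemma}

\begin{proof}
Write $f^\circ(x)=f(x,0)$, also regarded as an element of $\mathcal P$. Taylor's formula is exact on $\mathcal P$:
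\begin{equation}\label{eq_taylor}
f(x,u+\xi)=\Bigl(f+\sum_a\xi_a\partial_af+\tfrac12\sum_{a,a'}\xi_a\xi_{a'}\partial_a\partial_{a'}f\Bigr)(x,u).
\end{equation}
Taking $\xi=-\bar u$ shows that almost surely, for all $f\in\mathcal P$,
\begin{equation}\label{eq_circ}
|f^\circ(\bar x)|\le c\|f\|_*(1+|\bar u|^2)|\phi(\bar z)|.
\end{equation}
In particular, $\|f^\circ\|_*\le c\|f\|_*$. In the rest of the proof, $g$ ranges over linear forms and $f$ over quadratic forms in $z$. Set
\[
\varrho(x)=\sup_{\|g\|_*\le1}g^\circ(x)^2+\sup_{\|f\|_*\le1}|f^\circ(x)|.
\]
Its three properties follow from homogeneity, Lemma~\ref{lem_norm} and \eqref{eq_circ}, respectively.

For $\varepsilon>0$, consider the norm $\|\cdot\|_\varepsilon=\|\cdot\|_*+\varepsilon|\cdot|$. In this norm $\mathcal A,\mathcal S_j,\partial_a$ and $f\mapsto f^\circ$ are bounded by $c$, independently of $\varepsilon$. The functions
\[
a_1(t)=\sup_{\|g\|_\varepsilon\le1}\E g^\circ(x(t))^2,\qquad a_2(t)=\sup_{\|f\|_\varepsilon\le1}|\E f^\circ(x(t))|
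\]
are finite and continuous, and $a_1(s)+a_2(s)\le\varrho(x)$. Expand around $u=0$ by \eqref{eq_taylor}. Here $\partial_af$ is a linear form, while $\partial_ag$ and $\partial_a\partial_{a'}f$ are constants, whose absolute values are $T^{-1/2}$ times their seminorms. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq_expand}
\E g(z)^2\le c\|g\|_\varepsilon^2(a_1+\E|u|^2),\qquad
|\E f(z)|\le c\|f\|_\varepsilon(a_1+a_2+\E|u|^2)
\end{equation}
at each time. The drift and volatilities of $g^\circ(x(t))$ are the linear forms $\mathcal Ag^\circ$ and $\mathcal S_jg^\circ$ evaluated at $z(t)$. The drift of $f^\circ(x(t))$ is the quadratic form $\mathcal Af^\circ$. Applying \eqref{eq_expand} to these forms yields
\[
(a_1+a_2)(t)\le c\varrho(x)+c\int_s^t(a_1+a_2+\E|u|^2)\,\dd t' .
\]
By Gr\"onwall's inequality, $a_1+a_2\le c(\varrho(x)+\|u\|^2)$. Insert this in \eqref{eq_expand} with $f=Y$, and let $\varepsilon\downarrow0$.
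\end{proof}

\subsubsection{Convergence Rate of $\hat G$}

Since the dynamics are linear and time-homogeneous, there is a matrix $G_h(P)\in\mathbb S^{d+l}$ such that every $h$-step control satisfies
\begin{equation}\label{eq_Gh}
hG_h(P)[z_i]=\E\Bigl[\int_{t_i}^{t_{i+1}}L[z]\,\dd t+P[x_{i+1}]-P[x_i]\,\Big|\,\mathcal F_{t_i}\Bigr].
\end{equation}

\begin{theorem}\label{thm_critic}
Suppose $h=h_k\le T/p_k$, and put $\epsilon_k=k^{2/3}2^{-k}$. There is an event $E_k$, determined by the probing data of stage $k$, with $\p(E_k^c)\le cp_k^{-3}$, on which
\[
\tfrac12\|f\|_*\le\|f\|_{(k)}\le2\|f\|_*,\qquad
\|\hat G(P)-G_h(P)\|_*\le\epsilon_k(1+\|P\|_*)
\]
for all $f\in\mathcal P$ and all $P\in\mathbb S^d$.
\end{theorem}

In the basis $\phi$, the regression has a nearly orthonormal design and uniformly bounded moments. Appendix~\ref{app_critic} gives the proof. By enlarging $c$, we may take $E_k$ to be empty for all $k$ below any threshold that depends only on $b,T,d,l,m$. We do so whenever an argument needs $k$ to be large.

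\subsection{Convergence Analysis of the Actor and of $\hat\mu_k$}

\begin{theorem}\label{thm_actor}
With the parameters \eqref{eq_hyper}, the following hold on $E_k$.
\begin{enumerate}[label=(\alph*)]
\item The pass with penalty $\lambda_k$ succeeds, and $\hat\mu_k\ge\max\{\lambda_k,\mu/8\}$.
\item $r(\hat\pi_k)\le\omega(2\lambda_k)+c\lambda_k$.
\item If the problem lies in $\W_1(b)$, then $r(\hat\pi_k)\le c\lambda_k^2/\hat\mu_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix probing data in $E_k$ and drop the index $k$ from $\lambda_k,\hat\mu_k,h_k$. Expectations refer to a fresh episode.

\emph{Step 1: the pass solves a perturbed problem exactly.} Suppose a pass with penalty $\nu$ has succeeded at all steps after $i$. For $i'\ge i$, set $Y_{i'}=\hat G(\hat P_{i'+1})-G_h(\hat P_{i'+1})$. The success test, the bound $\|H\|_*\le c$ and Theorem~\ref{thm_critic} give
\[
\|Y_{i'}\|_*\le\epsilon_k(1+2k^{1/4})\le3k^{-1/12}\lambda .
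\]
For an $h$-step control from $(t_i,x)$, define
\[
\mathcal E_i(x;u)=h\sum_{i'\ge i}\E\,Y_{i'}[z_{i'}],\qquad
\hat J_i(x;u)=J(t_i,x;u)+\nu\|u\|^2+\mathcal E_i(x;u).
\]
For large $k$, Lemma~\ref{lem_cover} gives
\begin{equation}\label{eq_error}
|\mathcal E_i(x;u)|\le\tfrac\lambda2\bigl(\varrho(x)+\|u\|^2\bigr).
\end{equation}
By \eqref{eq_Gh}, the recursion \eqref{eq_pass} is the dynamic programming equation for $\hat J_i$ under the \emph{true} dynamics. Thus, starting at $x=0$, playing $\xi$ at step $i$ and using the gains $\hat K_{i'}$ afterwards gives $\hat J_i=h\hat M_i[\xi]$. Moreover, if $\hat M_i\succ0$, then $\hat P_i[x]$ is the minimum of $\hat J_i(x;\cdot)$ over $h$-step controls, and the gains attain it.

\emph{Step 2: the pass succeeds if $\nu\ge\lambda-\mu/2$.} Use backward induction. Lemma~\ref{lem_reg}(a) and \eqref{eq_error} give
\[
\hat J_i(x;u)\ge-c|x|^2-\tfrac\lambda2\varrho(x)+\bigl(\nu+\tfrac{\mu-\lambda}2\bigr)\|u\|^2,\qquad
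\hat J_i(x;0)\le c|x|^2+\tfrac\lambda2\varrho(x).
\]
Taking $x=0$ shows that $\hat M_i\succ0$, with the lower bound in \eqref{eq_bounds} below. It follows that $|\hat P_i[x]|\le c|x|^2+\varrho(x)$. Integrating the square of this inequality along $\bar x$, we obtain
\begin{equation}\label{eq_bounds}
\hat M_i\succeq\bigl(\nu+\tfrac{\mu-\lambda}2\bigr)I,\qquad\|\hat P_i\|_*\le c,
\end{equation}
with $c$ independent of $i$ and $k$. Hence $\|\hat P_i\|_{(k)}\le k^{1/4}$ for large $k$, which closes the induction.

In particular, the pass with penalty $\lambda$ succeeds. If $\mu\ge8\lambda$, one candidate for $\hat\mu$ lies in $(\mu/8,\mu/4]$, and its pass succeeds because $-\mu/4\ge\lambda-\mu/2$. If $\mu<8\lambda$, then $\hat\mu\ge\lambda>\mu/8$. This proves (a).

\emph{Step 3: the curvature certificate.} Suppose $\hat\mu>\lambda$. The pass with penalty $-\hat\mu$ succeeded, so its cost satisfies $\hat J_0(0;w)\ge0$. By \eqref{eq_error},
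\begin{equation}\label{eq_cert}
J(0,0;w)\ge\tfrac12\hat\mu\|w\|^2\qquad\text{for every $h$-step control }w.
\end{equation}

\emph{Step 4: the excess cost.} Now take $\nu=\lambda$, and put $\mathcal R(u)=\lambda\|u\|^2+\mathcal E_0(x_0;u)$. The control $\hat u$ generated by $\hat\pi_k$ minimizes $r+\mathcal R$ over $h$-step controls. By \eqref{eq_error},
\[
-c\lambda\le\mathcal R(u)\le c\lambda+2\lambda\|u\|^2 .
\]
Consequently every $h$-step control $v$ satisfies
\begin{equation}\label{eq_compare}
r(\hat u)-r(v)\le\mathcal R(v)-\mathcal R(\hat u)\le c\lambda+2\lambda\|v\|^2 .
\end{equation}
Lemma~\ref{lem_reg}(b) with penalty $2\lambda$ proves (b).

For (c), note that $h\le T\lambda^8$. Lemma~\ref{lem_reg}(b) with penalty $\lambda^2$ provides an $h$-step control with
\begin{equation}\label{eq_v}
r(v)\le c\lambda^2,\qquad\|v\|\le c.
\end{equation}
If $\hat\mu=\lambda$, then \eqref{eq_compare} proves (c). Otherwise let $w=\hat u-v$, which we may assume to be nonzero. The quadratic functional $\mathcal R$ is convex, since its second-order part $\lambda\|\cdot\|^2+\mathcal E_0(0;\cdot)$ is nonnegative by \eqref{eq_error}. Therefore
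\[
r(\hat u)-r(v)\le\mathcal R(v)-\mathcal R(v+w)\le\|w\|\bigl(\mathcal R(v-w/\|w\|)-\mathcal R(v)\bigr)\le c\lambda\|w\|.
\]
By \eqref{eq_cert}, the parallelogram identity and $r\ge0$,
\[
\tfrac14\hat\mu\|w\|^2\le\tfrac12J(0,0;w)=r(\hat u)+r(v)-2r\bigl(\tfrac{\hat u+v}2\bigr)\le r(\hat u)+r(v).
\]
Young's inequality now gives $r(\hat u)-r(v)\le\frac12(r(\hat u)+r(v))+c\lambda^2/\hat\mu$. Since $\hat\mu\le1$, (c) follows from \eqref{eq_v}.
\end{proof}

\subsection{Regret Bound}

We can now state the main result. Put
\[
\psi_\mu(N)=\min\bigl\{(N\log N)^{2/3},\ \sqrt{N/\mu}\,\log N\bigr\},
\]
where the second term is infinite if $\mu=0$.

\begin{theorem}\label{thm_regret}
Algorithm~\ref{algo} has the following guarantees, with $c$ depending only on $b,T,d,l,m$.
\begin{enumerate}[label=(\alph*)]
\item On every well-posed problem, $\Reg(N)/N\to0$ almost surely.
\item On every problem in $\W_1(b)$, with probability at least $1-c\,4^{-3k_0}$,
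\[
\Reg(N)\le c\,4^{k_0}+c\,\psi_\mu(N)\qquad\text{for all }N\ge3.
\]
For every choice of $k_0$, $\limsup_N\Reg(N)/\psi_\mu(N)\le c$ almost surely.
\item Let $0<\alpha\le1$, and replace \eqref{eq_length} by $n_k=\lceil p_k\lambda_k^{-\alpha}\rceil$. Then (b) holds on $\W_\alpha(b)$ with $(N\log N)^{2/(2+\alpha)}$ in place of $\psi_\mu(N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A probing episode has excess cost at most $c$. Every stage has finite regret, since it uses finitely many finite gains. All the events $E_k$, $k\ge k_0$, occur with probability at least $1-c4^{-3k_0}$. By the Borel--Cantelli lemma, almost surely all but finitely many occur.

(a) The excess cost of the greedy episodes tends to zero by Theorem~\ref{thm_actor}(b). If episode $N$ lies in stage $k+1>k_0$, the number of probing episodes so far is at most $8p_k\le8\lambda_kn_k\le8\lambda_kN=o(N)$.

(b) On $E_k$, Theorem~\ref{thm_actor}(c) bounds the regret of stage $k$ by $cp_k+cn_k\lambda_k^2/\hat\mu_k\le cp_k$. Suppose all the $E_k$ occur. The first stage contributes at most $c4^{k_0}$. If episode $N$ lies in stage $k+1>k_0$, then $\Reg(N)\le cp_k$ and $k\le\log N$. Theorem~\ref{thm_actor}(a) gives
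\[
N\ge n_k\ge\max\Bigl\{\frac{p_k^{3/2}}k,\ \frac{\mu p_k^2}{8k^2}\Bigr\},
\]
so $p_k\le\sqrt8\,\psi_\mu(N)$. If finitely many $E_k$ fail, the same bound holds for large $N$ up to a finite additive term.

(c) By Theorem~\ref{thm_actor}(b), $r(\hat\pi_k)\le c\lambda_k^\alpha$ on $E_k$, so the stage again costs at most $cp_k$. Repeat the argument with $N\ge n_k\ge p_k^{1+\alpha/2}/k$.
\end{proof}

Singular problems require unbounded gains, and the cost of such gains on the exceptional events need not be integrable. For uniformly convex problems we can cap the gains, as \cite{HJZ,HZ} do by projection, and obtain a bound in expectation on a coarser grid.

\begin{theorem}\label{thm_expected}
Suppose $\mu>0$. Run Algorithm~\ref{algo} with $h_k=T/p_k$, and replace $\hat\pi_k$ by the zero control whenever $\max_i|\hat K_i|>k^{1/4}$. Then $\E\Reg(N)\le c'\sqrt N\log N$ for $N\ge3$, where $c'$ depends on the problem and on $k_0$.
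\end{theorem}

The proof, in Appendix~\ref{app_expected}, shows that the cap is eventually inactive on $E_k$ and limits the loss outside $E_k$.

\begin{corollary}\label{cor_scalar}
Consider a problem of the class \eqref{eq_scalar}, with any $x_0$. Run the algorithm of Theorem~\ref{thm_expected} with terminal critic $1$ in place of $H$. Its expected regret for the original problem is $O(\sqrt N\log N)$.
\end{corollary}

\begin{proof}
Let $M_0=\sum_jD_j^\top D_j$, $K^*=-M_0^{-1}(B^\top+\sum_jD_j^\top C_j)$ and $a=2(A+BK^*)+\sum_j(C_j+D_jK^*)^2$. Let $P_H$ solve $\dot P_H+aP_H+Q=0$ with $P_H(T)=H$. Completion of squares shows that the excess cost for terminal weight $H$ is
\[
r_H(u)=\E\int_0^TP_H(t)\,M_0[u-K^*x]\,\dd t .
\]
The function $P_1$ is bounded away from zero, so $r_H\le c'r_1$. From the zero state, Gr\"onwall's inequality gives $\|u\|\le c'\|u-K^*x\|$. Hence the problem with terminal weight $1$ has $\mu>0$, and Theorem~\ref{thm_expected} applies to it.
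\end{proof}

\begin{remark}
Corollary~\ref{cor_scalar} replaces the exponent $3/4$ in \cite[Theorem 5]{HZ} by $1/2$, under the same assumptions on the problem and with no parameter known. Its mesh in episode $n$ is eventually of order $n^{-1/2}/\log n$, which is coarser than the mesh $T(n+1)^{-5/8}$ used there.
\end{remark}

\section{Optimality of the Regret Bounds}\label{sec_lower}

\begin{theorem}\label{thm_lower}
Let $T=1$, $(d,l,m)=(4,2,3)$, $b\ge12$ and $N\ge e^3$. There is an absolute constant $c>0$ such that the following hold for every algorithm, even one that knows $N$, the weights and the volatility coefficients and observes the state continuously.
\begin{enumerate}[label=(\alph*)]
\item For every $\mu_0\in[0,1/100]$, there is a problem in $\W_1(b)$ with $\mu\ge\mu_0$ on which
\[
\p\Bigl(\Reg(N)\ge c\,\frac{\min\{N^{2/3},\sqrt{N/\mu_0}\}}{(\log N)^{18}}\Bigr)\ge\frac14 .
\]
\item For every $\alpha\in(0,1]$, there is a problem in $\W_\alpha(b)$ on which
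\[
\p\Bigl(\Reg(N)\ge c\,\frac{N^{2/(2+\alpha)}}{(\log N)^{14}}\Bigr)\ge\frac14 .
\]
\end{enumerate}
\end{theorem}

The constants in Theorem~\ref{thm_regret} are uniform over these classes, so the two theorems match up to logarithms. Since regret is nonnegative, the lower bounds also hold in expectation.

The proof is in Appendix~\ref{app_lower}; the idea behind the exponent $2/3$ is as follows, ignoring logarithms. The running cost favors a feedback under which the second moment of a state component $y$ grows by a factor $\Lambda$, while a moment of order slightly below two does not grow at all. An unknown drift $\theta$ affects the cost through second moments, so $\theta\approx1/\Lambda$ already changes the optimal gain substantially. With bounded optimal energy, ignoring it loses about $1/\Lambda$ per episode. Information about $\theta$, however, saturates on the rare paths where $y$ is large, and so is not amplified. Detecting $\theta$ costs about $\Lambda^2$ in regret. The smaller of $N/\Lambda$ and $\Lambda^2$ is largest at $\Lambda=N^{1/3}$.

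\section{Conclusions}\label{sec_concl}

Every well-posed indefinite LQ problem with constant coefficients can be learned with sublinear regret, whatever its dimension and whether or not its Riccati equation is solvable. Existence of an optimal control gives the exponent $2/3$, and a data-driven exploration rule moves to $1/2$ as curvature permits.

Several questions remain. The hard problems in Theorem~\ref{thm_lower} depend on $N$, have indefinite weights and need four state variables. We do not know whether one fixed problem can force the exponent $2/3$, or whether that exponent is optimal for nonnegative weights or in smaller dimensions. We make no optimality claim for the scalar class \eqref{eq_scalar}. Our bounds for singular problems hold almost surely and with high probability, and versions in expectation are open. Finally, we have not optimized the constants or the mesh, nor tested the algorithm numerically.

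\appendix

\section{Proof of Lemma~\ref{lem_reg}}\label{app_reg}

The solvability argument follows \cite{SLY}; we include it to track the constants. Fix $\nu\in[0,1]$ with $\gamma:=\nu+\mu>0$, and put $J_\nu=J+\nu\|u\|^2$. Its Riccati equation is
\[
\dot P+A^\top P+PA+\sum_jC_j^\top PC_j+Q-\Psi^\top M^{-1}\Psi=0,\qquad P(T)=H,
\]
where $M=R+\nu I+\sum_jD_j^\top PD_j$ and $\Psi=S+B^\top P+\sum_jD_j^\top PC_j$.

Let $t>0$. Suppose that $t=T$, or that a solution with $M\succ0$ exists on $[t,T]$. By completion of squares, $P(t)[x]=\min_uJ_\nu(t,x;u)$, attained by the feedback $K=-M^{-1}\Psi$. From the zero state, play $0$ until $t-\varepsilon$, a constant $\xi$ until $t$, and this feedback afterwards. The cost is $\varepsilon M(t)[\xi]+o(\varepsilon)$, and it is at least $\gamma\varepsilon|\xi|^2$. Hence $M(t)\succeq\gamma I$.

Next, $\Delta[x]=J(t,x;0)-P(t)[x]$ is a nonnegative quadratic form. From $(0,x)$, play $0$ until $t$ and the feedback afterwards. This costs $J(0,x;0)-\E\Delta[x(t)]\ge-b|x|^2$. Jensen's inequality gives $\Delta[e^{At}x]\le c|x|^2$, so $|P(t)|\le c$. The solution thus starts and stays in a compact subset of $\{M\succ0\}$, and extends to $[0,T]$ with
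\[
|P|\le c,\quad M\succeq\gamma I,\quad|K|+|\dot P|\le c\gamma^{-1},\quad|\dot K|=|M^{-1}(\dot\Psi+\dot MK)|\le c\gamma^{-3}.
\]

Letting $\nu\downarrow0$ gives $J(t,x;u)\ge-c|x|^2$. Extending $u$ by zero before $t$ shows that $J(t,0;u)\ge\mu\|u\|^2$. Part (a) follows from the quadratic identity
\[
J(t,x;u)=2J(t,x;u/2)-J(t,x;0)+\tfrac12J(t,0;u).
\]

Let $u=Kx$ be optimal for $J_\nu$ from $x_0$. Every control $v$ satisfies
\[
J_\nu(0,x_0;v)-J_\nu(0,x_0;u)=J_\nu(0,0;v-u)\in\bigl[\gamma\|v-u\|^2,\ c\|v-u\|^2\bigr].
\]
Taking $v=0$ gives $\|u\|^2\le c/\gamma$, and hence $\E\int_0^T|z|^2\dd t\le c/\gamma$. Now let $v=u(t_i)$ on $[t_i,t_{i+1})$. Since $\dd u=\dot Kx\,\dd t+K\,\dd x$, the Cauchy--Schwarz inequality and the It\^o isometry give
\[
\|v-u\|^2\le c(h^2\gamma^{-6}+h\gamma^{-2})\,\E\int_0^T|z|^2\dd t\le c(h^2\gamma^{-7}+h\gamma^{-3}).
\]
If $h\le T\nu^4$, this is at most $c\nu$, proving (b). Taking $\nu=0$ proves (c).\qed

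\section{Proof of Theorem~\ref{thm_critic}}\label{app_critic}

Consider one probing episode. Between grid points, $\dd f(z)=\mathcal Af(z)\dd t+\sum_j\mathcal S_jf(z)\dd W^{(j)}$. At grid points, $f(z)$ changes by \eqref{eq_taylor} with $\xi\sim\mathcal N(0,hI)$. A basis of the null polynomials, evaluated along the episode, therefore solves a homogeneous linear system with initial value zero. So null polynomials vanish on the data almost surely.

It follows that $\phi_i=\phi(z_i)$ satisfies $\phi_{i+1}=F_i\phi_i$, with independent and identically distributed matrices
\[
F_i=\Bigl(I+\sum_a\xi_a\mathsf D_a+\tfrac12\sum_{a,a'}\xi_a\xi_{a'}\mathsf D_a\mathsf D_{a'}\Bigr)F_i^0 .
\]
Here $F_i^0$, independent of $\xi$, is the flow over one step of $\dd\phi=\mathsf A\phi\,\dd t+\sum_j\mathsf S_j\phi\,\dd W^{(j)}$. We have $|\E F_i-I|\le ch$ and $\E|F_i-I|^q\le ch^{q/2}$ for $2\le q\le16$. Expanding $|F_i\phi_i|^{16}$ gives $\E|\phi_{i+1}|^{16}\le(1+ch)\E|\phi_i|^{16}$, so $\E|\phi_i|^{16}\le c$. With $\bar{\mathsf A}=\mathsf A+\frac12\sum_a\mathsf D_a^2$, independence also gives
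\[
\E[F_i\otimes F_i]=I+h\Bigl(\bar{\mathsf A}\otimes I+I\otimes\bar{\mathsf A}+\sum_j\mathsf S_j\otimes\mathsf S_j+\sum_a\mathsf D_a\otimes\mathsf D_a\Bigr)+O(h^2).
\]
The matrix in parentheses generates the second moments of \eqref{eq_phi}. Thus the second moments of $\phi_i$ and $\phi(\bar z(t_i))$ differ by at most $ch$. Define
\[
U=h\sum_i\phi_i\phi_i^\top,\qquad Z=\sum_i\phi_i\bigl((F_i-\E F_i)\phi_i\bigr)^\top .
\]
Orthonormality of $\phi$ gives $|\E U-I|\le ch$. Also $\E Z=0$, and the Burkholder and Minkowski inequalities give $\E|U|^8+\E|Z|^8\le c$.

We use the Fuk--Nagaev inequality \cite{Nag} in the following form. If $X_1,\dots,X_p$ are independent and centered with $\E|X_i|^8\le c$, then for a constant $c_1$ depending only on $c$,
\[
\p(|X_1+\dots+X_p|\ge t)\le c_1pt^{-8}+2e^{-t^2/(c_1p)},\qquad t>0.
\]
Let $\bar U,\bar Z$ be the averages over the $p_k$ probing episodes, and set $E_k=\{|\bar U-I|\le\frac12,\ |\bar Z|\le\epsilon_k/2\}$. Applying the inequality entrywise gives, for large $k$,
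\[
\p(E_k^c)\le cp_k^{-3}+ce^{-k^{4/3}/c}\le cp_k^{-3}.
\]
On $E_k$ we have $\frac12\|f\|_*^2\le\|f\|_{(k)}^2\le\frac32\|f\|_*^2$, which proves the first claim.

Let $hG_h'(P)[z_i]$ be the conditional mean of $P[x_{i+1}]-P[x_i]+hL[z_i]$ given $\mathcal F_{t_i}$. This differs from \eqref{eq_Gh} only in the running cost, so $|G_h'(P)-G_h(P)|\le ch$ for all $P$. Modulo null polynomials, $P[x]=a^\top\phi(z)$ for a vector $a$ with $|a|=\|P\|_*$. The noise in the regression \eqref{eq_ls} is therefore $a^\top(F_i-\E F_i)\phi_i$. Testing the normal equations against $Y=\hat G(P)-G_h'(P)$ yields
\[
\tfrac12\|Y\|_*^2\le\|Y\|_{(k)}^2=\frac1{p_k}\sum Y[z_i]\,a^\top(F_i-\E F_i)\phi_i\le\|Y\|_*\,|\bar Z|\,\|P\|_* .
\]
Hence $\|\hat G(P)-G_h(P)\|_*\le\epsilon_k\|P\|_*+ch$, and $ch\le\epsilon_k$ for large $k$. For the remaining $k$, take $E_k$ empty.\qed

\section{Proof of Theorem~\ref{thm_expected}}\label{app_expected}

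Here constants and thresholds on $k$ may depend on the problem and on $k_0$. The mesh entered the proof of Theorem~\ref{thm_actor}(a),(c) only through Theorem~\ref{thm_critic} and \eqref{eq_v}. Since $h_k\le T\lambda_k^2$, Lemma~\ref{lem_reg}(c) supplies \eqref{eq_v}. So both conclusions remain valid for the uncapped policy.

The term of $G_h(P)$ that depends on $P$ is $h^{-1}(e^{h\mathcal A}-I)P$. Lemma~\ref{lem_norm} thus gives $\|G_h(P)\|_*\le c(1+\|P\|_*)$. On $E_k$, \eqref{eq_bounds} with $\nu=\lambda_k$ yields $\|\hat G(\hat P_{i+1})\|_*\le c$ and $\hat M_i\succeq\frac\mu2I$. The least-norm solution of \eqref{eq_ls} is Frobenius-orthogonal to all null quadratic forms, because these vanish on the data. On that fixed orthogonal complement, $\|\cdot\|_*$ is a norm. Hence $|\hat K_i|\le c$, and the cap is inactive on $E_k$ for large $k$.

Under the cap, Gr\"onwall's inequality gives $r(\hat\pi_k)\le ce^{c\sqrt k}$ on every outcome. Since $n_k\le2p_k^2$, the expected regret of the whole of stage $k$ is at most
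\[
cp_k+cp_k^{-3}p_k^2e^{c\sqrt k}\le cp_k .
\]
Let $\bar k\ge k_0$ be the first index with $\mu p_k^2/(8k^2)\ge N$. The stages up to $\bar k$ contribute at most $cp_{\bar k}\le c\sqrt N\log N$. A stage $k>\bar k$ can start within the first $N$ episodes only if $E_{k-1}$ fails. Different stages use independent data, so these stages contribute at most $\sum_kcp_{k-1}^{-3}p_k\le c$.\qed

\section{Proof of Theorem~\ref{thm_lower}}\label{app_lower}

All constants in this appendix are absolute.

\paragraph{The hard problems.} Fix $\alpha\in(0,1]$. We use parameters $(\Lambda,\eta)$ of one of two kinds:
\[
\text{(I)}\quad e\le\Lambda\le N^{1/(2+\alpha)},\ \ \eta=1/\log N;\qquad\qquad\text{(II)}\quad\Lambda=e,\ \ \eta=1.
\]
For a small constant $c_0\le1/12$, set
\[
\rho=\log\Lambda,\quad\kappa=\frac\rho\eta,\quad\beta=\frac{1-\eta}2,\quad
s=\frac{\Lambda^{-\alpha}}{\kappa^2},\quad\delta=\frac{c_0}{\kappa^2(N\Lambda^{2-\alpha})^{1/4}} .
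\]
Then $1\le\rho\le\kappa\le(\log N)^2$ and $\delta\Lambda\kappa^2\le1/12$. The state is $(y,w,\zeta)\in\R^2\times\R\times\R$, the control is $u=(u_1,u_2)$, and the only unknown is $\theta\in\{0,\delta\}$:
\[
\dd y=-\beta u\,\dd t+\kappa^{-1/2}u\,\dd W^{(1)},\qquad
\dd w=\theta y_1\,\dd t+y_1\,\dd W^{(2)}+\zeta\,\dd W^{(3)},\qquad\dd\zeta=0 .
\]
Episodes start from $y=(0,\sqrt s)$, $w=0$, $\zeta=1$. With $v=u/\kappa-y$, the running cost is $|v|^2+2\beta wu_2$ and the terminal cost is $2wy_2$. All coefficients and $x_0$ have norm at most $3$. It\^o's formula for $wy_2$ gives, from any initial state,
\begin{equation}\label{eq_hardcost}
J=2w(0)y_2(0)+\E\int_0^1\bigl(|v|^2+2\theta y_1y_2\bigr)\dd t .
\end{equation}
Write $r_\theta$, $\p_\theta$ and $\E_\theta$ for the excess cost, the law of the observations and the expectation under $\theta$. In particular, $r_0(\pi)=\E_0\int_0^1|v|^2\dd t$.

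\paragraph{Step 1: the problems belong to the required classes.} We have $\dd y=(y+v)(-\beta\kappa\,\dd t+\sqrt\kappa\,\dd W^{(1)})$. The drift of $y_i^2$ is
\begin{equation}\label{eq_drift}
\rho y_i^2+\kappa(1+\eta)y_iv_i+\kappa v_i^2\le(\rho+1)y_i^2+2\kappa^2v_i^2,
\end{equation}
and therefore
\begin{equation}\label{eq_second}
\E y_i(t)^2\le e\Lambda\bigl(y_i(0)^2+2\kappa^2\|v_i\|^2\bigr).
\end{equation}
Since $e\delta\Lambda\kappa^2\le1/4$, \eqref{eq_hardcost} implies
\begin{equation}\label{eq_hardlow}
J\ge2w(0)y_2(0)+\tfrac12\|v\|^2-\frac{|y(0)|^2}{4\kappa^2}.
\end{equation}
Thus $V(x)\ge-2|x|^2$. From the zero state, \eqref{eq_second} gives $\|u\|^2\le2\kappa^2(\|y\|^2+\|v\|^2)\le12\Lambda\kappa^4\|v\|^2$. Hence
\begin{equation}\label{eq_hardmu}
\mu\ge1/(24\Lambda\kappa^4),
\end{equation}
and an optimal control $u^*$ exists. From $x_0$, the choice $v=0$ keeps $y_1=0$ and costs zero. So \eqref{eq_hardlow} gives $\|v^*\|^2\le s/(2\kappa^2)$, and \eqref{eq_second} gives $\|u^*\|^2\le12\kappa^2\Lambda s$. The control $u=0$ costs $s$, while $V(x_0)\ge-s/4$. Comparing with these two controls,
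\[
\omega(\nu)\le\min\{12\nu\kappa^2\Lambda s,\ 2s\}\le12\Lambda^{-\alpha}\min\{\nu\Lambda,1\}\le12\nu^\alpha .
\]
Both problems therefore lie in $\W_\alpha(12)$.

\paragraph{Step 2: information costs regret.} Fix a policy $\pi$ for one episode. Adding the drift $\delta y_1(y_1,1)/(1+y_1^2)$ to $(W^{(2)},W^{(3)})$ turns the system with $\theta=0$ into the one with $\theta=\delta$. This drift is bounded, so Girsanov's theorem and uniqueness in law give
\begin{equation}\label{eq_girs}
\operatorname{KL}(\p_0\|\p_\delta)\le\frac{\delta^2}2\,\E_0\int_0^1\frac{y_1^2}{1+y_1^2}\,\dd t\le\frac{\delta^2}2 .
\end{equation}
We claim that
\begin{equation}\label{eq_info}
\operatorname{KL}(\p_0\|\p_\delta)\le c\,\delta^2\kappa^2\bigl(r_0(\pi)+1/N\bigr).
\end{equation}
In case (II), this follows from \eqref{eq_second}, because $y_1(0)=0$. In case (I), let $\varepsilon=1/N$, $\chi=(\varepsilon+y_1^2)^{-\eta/2}$ and $f=(\varepsilon+y_1^2)\chi$. Then $\chi\le\sqrt e$ and $y_1^2/(1+y_1^2)\le|y_1|^{2-\eta}\le f$. By It\^o's formula, the drift of $f$ equals
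\[
\frac{(2-\eta)\kappa\chi}2\Bigl[(1-\eta)v_1(y_1+v_1)+\frac{\eta\varepsilon(y_1+v_1)^2}{\varepsilon+y_1^2}\Bigr].
\]
It is at most
\[
\kappa\chi\bigl(|y_1v_1|+3v_1^2+2\varepsilon\bigr)\le f+\sqrt e\,\kappa^2(4v_1^2+2\varepsilon).
\]
Initially $f=\sqrt e\,\varepsilon$. Gr\"onwall's inequality gives $\E_0f\le c\kappa^2(r_0(\pi)+\varepsilon)$ at all times, which proves \eqref{eq_info}.

\paragraph{Step 3: no policy is good for both problems.} We show that every policy satisfies
\begin{equation}\label{eq_sep}
r_0(\pi)+r_\delta(\pi)\ge\Delta:=c_2s\delta^2\Lambda^2/\kappa,
\end{equation}
where $c_2>0$ does not depend on $c_0$. We may assume that both excess costs are finite.

Let $y_\pm=(y_1\pm y_2)/\sqrt2$, and define $v_\pm$ likewise. For $\theta=\delta$, \eqref{eq_hardcost} splits into two scalar problems with running costs $v_\pm^2\pm\delta y_\pm^2$. By the left side of \eqref{eq_drift}, their Riccati equations are
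\[
-\dot P_\pm=\pm\delta+(\rho-a_\pm)P_\pm,\qquad a_\pm=\frac{\kappa^2(1+\eta)^2P_\pm}{4(1+\kappa P_\pm)},\qquad P_\pm(1)=0 .
\]
As long as $\kappa^2|P_\pm|\le1/4$, we have $|a_\pm|\le1/3$. Variation of constants then places $\pm P_\pm(t)$ within a factor $e^{1/3}$ of $\delta(e^{\rho(1-t)}-1)/\rho$. Since $e^{1/3}\delta\Lambda\kappa^2<1/4$, the solutions exist on $[0,1]$ and obey these bounds. Completion of squares gives
\[
r_\delta(\pi)=\sum_\pm\E_\delta\int_0^1(1+\kappa P_\pm)(v_\pm+g_\pm y_\pm)^2\dd t,\qquad
g_\pm=\frac{\kappa(1+\eta)P_\pm}{2(1+\kappa P_\pm)} .
\]
Both weights are positive, and $1+\kappa P_+\ge1$. For $t\le1/(2\kappa)$, we have $e^{\rho(1-t)}\ge\Lambda/\sqrt e\ge\sqrt e$. Hence $g_+(t)\ge c\kappa\delta\Lambda/\rho\ge c\delta\Lambda$ there.

Let $\tau=c_1/\kappa$, with $c_1\le1/2$ a small constant. If $r_0(\pi)>c_1s/\kappa$, then \eqref{eq_sep} holds for $c_2\le c_1$, because $\delta\Lambda\le1$. Otherwise, for $t\le\tau$, the function $D(t)=\E_0|y_+(t)-\sqrt{s/2}|^2$ satisfies
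\[
D(t)\le3\kappa\,\E_0\int_0^t(y_++v_+)^2\dd t'\le9\kappa\Bigl(\int_0^tD\,\dd t'+\frac{\tau s}2+r_0(\pi)\Bigr).
\]
For small $c_1$, Gr\"onwall's inequality gives $D\le s/32$ on $[0,\tau]$. By Markov's inequality and the triangle inequality in $L^2(0,\tau)$, the event $F=\{\int_0^\tau y_+^2\dd t\ge\tau s/8\}$ has $\p_0(F)\ge3/4$. By \eqref{eq_girs} and Pinsker's inequality, $\p_0$ and $\p_\delta$ are within $\delta/2\le1/4$ in total variation. Their minimum $\p_0\wedge\p_\delta$ thus gives $F$ mass at least $1/2$. Using $v^2+(v+gy)^2\ge g^2y^2/2$, we obtain
\[
r_0(\pi)+r_\delta(\pi)\ge\frac12\int_F\int_0^\tau g_+^2y_+^2\,\dd t\,\dd(\p_0\wedge\p_\delta)\ge c\,\delta^2\Lambda^2\tau s .
\]
This proves \eqref{eq_sep}.

\paragraph{Step 4: testing.} Put
\[
R_N=\frac{N\Delta}2=\frac{c_2c_0^2\sqrt{N\Lambda^{2-\alpha}}}{2\kappa^7}.
\]
Under either problem, halt the algorithm just before the first episode $n\le N$ for which $\sum_{n'\le n}r_0(\pi_{n'})>R_N$. This rule depends only on the history, in which we include the algorithm's randomization. Let $E$ be the event that no halt occurs. By the chain rule and \eqref{eq_info}, the divergence between the two laws of the halted history is at most
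\[
c\,\delta^2\kappa^2(R_N+1)\le c(c_0^4+c_0^2)\le\tfrac12
\]
for small $c_0$. Pinsker's inequality gives $\p_0(E^c)+\p_\delta(E)\ge1/2$. On $E^c$, the regret for $\theta=0$ exceeds $R_N$. On $E$, \eqref{eq_sep} shows that the regret for $\theta=\delta$ is at least $N\Delta-R_N=R_N$. So on one of the two problems, $\Reg(N)\ge R_N$ with probability at least $1/4$.

For (b), use case (I) with $\Lambda=N^{1/(2+\alpha)}$. Then $R_N\ge cN^{2/(2+\alpha)}(\log N)^{-14}$.

For (a), take $\alpha=1$ and $\Lambda_0=\min\{N^{1/3},\,1/(24\mu_0(\log N)^8)\}$. If $\Lambda_0\ge e$, use case (I) with $\Lambda=\Lambda_0$. Then \eqref{eq_hardmu} gives $\mu\ge\mu_0$, and $R_N\ge c\sqrt{N\Lambda_0}(\log N)^{-14}$ has the required size. If $\Lambda_0<e$, then $1/\mu_0<24e(\log N)^8$, and we use case (II). Now $\mu\ge1/(24e)\ge\mu_0$ and $R_N\ge c\sqrt N\ge c\sqrt{N/\mu_0}\,(\log N)^{-4}$.\qed

\end{document}
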